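# Distributed multi-penalty regularization beyond quadratic penalties: the sharp number of machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Shi proved optimal learning rates for averaged kernel least squares estimators with a quadratic second penalty. We determine how far this extends to even convex penalties, such as the $\ell^1$ term of the elastic net, that do not depend on the labels and have bounded second differences along the regression function. We assume a source condition of order $\frac12\le r\le1$, an effective dimension exponent $0<\beta\le1$ and subexponential outputs. Let $N$ labeled examples be split evenly among $m$ machines, with $N/m$ above a constant. With the best regularization parameters for this class, the worst mean squared error over kernels, distributions and penalties has exact order
$$N^{-\frac{2r}{2r+\beta}}+(m/N)^{\frac{2r(2-\beta)}{2r+1}}.$$
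Adding zero-padded unlabeled data does not change this order. For symmetric noise and no unlabeled data, polynomially more machines can be used at the optimal rate. That gain disappears in the worst case once the padded data are as numerous as the labeled data.

*Keywords:* Learning theory, Distributed learning, Multi-penalty regularization, Elastic net, Lower bound

## 1. Introduction

Multi-penalty regularization combines several kinds of prior information in one estimator. Its two standard examples are the elastic net [22] and manifold regularization. Motivated by both, Guo, Lin and Shi [9] studied a divide-and-conquer version. They showed that averaging preserves the optimal learning rate and that unlabeled data allow more machines. Their second penalty is quadratic, which covers manifold regularization but not the elastic net. We ask what remains of the two conclusions for a class containing both examples.

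Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, normalized by $K(x,x)\le1$, with reproducing kernel Hilbert space $\mathcal H_K$. Each of $m$ machines holds $n$ labeled examples and $\nu-n\ge0$ unlabeled inputs, and $N=mn$. As in [4,5,9], each label is multiplied by $\nu/n$ and each unlabeled input is given the label $0$. We call this *zero padding*. From the resulting set $D_j^*$, machine $j$ computes
$$\hat f_j=\arg\min_{f\in\mathcal H_K}\Big\{\frac1\nu\sum_{(x,y^*)\in D_j^*}(f(x)-y^*)^2+\lambda_1\|f\|_K^2+\lambda_2\Omega(f)\Big\},\tag{1.1}$$
and the output is
$$\bar f=\frac1m\sum_{j=1}^m\hat f_j.\tag{1.2}$$
The supervised algorithm is the case $\nu=n$.

Let $r\ge\frac12$ and $\beta$ be the regularity and capacity exponents defined below. For $\Omega(f)=\|Jf\|_K^2$ with $J$ bounded, [9, Theorem 2.1] gives the optimal rate $N^{-2r/(2r+\beta)}$ of [3] when $\lambda_1=N^{-1/(2r+\beta)}$, $\lambda_2\asymp\lambda_1^{2r}$ and
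$$m\le N^{\frac{2r-1}{2r+\beta}}.\tag{1.3}$$
For manifold regularization with enough unlabeled data, [9, Theorem 3.1] raises the exponent to $\frac{2r+2\beta-1}{2r+\beta}$.

For our class of even convex penalties, the sharp condition turns out to be
$$m=O(N^{\theta}),\qquad\theta=\frac{1-\beta}{2-\beta}\cdot\frac{2r+\beta-1}{2r+\beta},\tag{1.4}$$
for every amount of unlabeled data. The reason is that the shrinkage produced by an even penalty is an odd function of the data. It cancels on average against symmetric noise, while asymmetric noise leaves a bias common to all machines. We bound this bias by a central limit theorem in $\mathcal H_K$, and we construct an elastic net that attains the bound.

## 2. Sharp learning rates for even convex penalties

The labeled examples are drawn from a distribution $\rho$ on $\mathcal X\times\mathbb R$ and the unlabeled inputs from its marginal $\rho_X$, all independently. Write $f_\rho(x)=E[y|x]$, $K_x=K(x,\cdot)$ and $L_Kf=\int f(x)K_x\,d\rho_X$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$.

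### 2.1. Assumptions and main results

Fix $\frac12\le r\le1$, $0<\beta\le1$, $R,M\ge1$, $C_0\ge3$ and $c_\Omega\ge0$. The constants in $\lesssim$ and $\asymp$ depend only on these numbers.

**Assumption 1.** $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le R$.

Thus $f_\rho=L_K^{r-1/2}u_\rho$ in $\mathcal H_K$, with $\|u_\rho\|_K\le R$.

**Assumption 2.** $E[|y|^\ell\,|\,x]\le\ell!\,M^\ell$ for all $x$ and all integers $\ell\ge2$.

Since $f_\rho$ is bounded, this follows from the noise condition of [9] after a change of constants.

**Assumption 3.** $\mathcal N(t):=\operatorname{Tr}\big(L_K(L_K+tI)^{-1}\big)\le C_0t^{-\beta}$ for all $t>0$.

**Assumption 4.** The penalty $\Omega:\mathcal H_K\to[0,\infty]$ is convex, even and lower semicontinuous, $\Omega(0)=0$, and
$$\Omega(f+f_\rho)+\Omega(f-f_\rho)\le2\Omega(f)+2c_\Omega\qquad\text{for all }f\in\mathcal H_K.\tag{2.1}$$
It may depend measurably on the unordered collection of the $\nu$ local inputs, by the same rule on every machine. It has no other dependence on the data.

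A quadratic penalty $\|Jf\|_K^2$ satisfies (2.1) if $\|J\|^2R^2\le c_\Omega$, by the parallelogram law. This includes the graph Laplacian penalty of [9]. A seminorm satisfies (2.1) if $\Omega(f_\rho)\le c_\Omega$. The main example is the *elastic net penalty*
$$\Omega(f)=w\sum_k|\langle f,\psi_k\rangle_K|,\qquad w\ge0,\quad\{\psi_k\}\text{ orthonormal in }\mathcal H_K.\tag{2.2}$$

**Theorem 2.1.** *Let Assumptions 1–4 hold and $\nu\ge n\ge4$. If*
$$\max\{n^{-1},N^{-\frac1{2r+\beta}}\}\le\lambda_1\le1,\qquad0<\lambda_2\le\lambda_1^{2r},\tag{2.3}$$
*then*
$$E\|\bar f-f_\rho\|_\rho^2\lesssim\lambda_1^{2r}+\frac{n^{\beta-2}}{\lambda_1}.\tag{2.4}$$

The last term is needed even when the penalty vanishes at the regression function.

**Theorem 2.2.** *There are $c>0$ and $n_\beta\ge4$, depending only on $\beta$, with the following property. For all $m\ge1$, $\nu\ge n\ge n_\beta$ and $\lambda_1,\lambda_2>0$, there are a kernel on a finite set, a distribution with $|y|\le1$ and a nonrandom penalty (2.2) with $\Omega(f_\rho)=0$, such that Assumptions 1–4 hold and*
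$$E\|\bar f-f_\rho\|_\rho^2\ge c\min\Big\{1,\ \lambda_1^{2r}+\frac{\lambda_1^{-\beta}}N+\min\Big\{\frac{\lambda_1^{-\beta}}n,\frac{n^{\beta-2}}{\lambda_1}\Big\}\Big\}.\tag{2.5}$$

Let $\mathcal R(\lambda_1,\lambda_2)$ be the supremum of $E\|\bar f-f_\rho\|_\rho^2$ over all $(\mathcal X,K,\rho,\Omega)$ satisfying Assumptions 1–4.

**Theorem 2.3.** *For all $m\ge1$ and $\nu\ge n\ge n_\beta$,*
$$\inf_{\lambda_1,\lambda_2>0}\mathcal R(\lambda_1,\lambda_2)\asymp N^{-\frac{2r}{2r+\beta}}+n^{-\frac{2r(2-\beta)}{2r+1}}.\tag{2.6}$$
*This is $O(N^{-2r/(2r+\beta)})$ if and only if (1.4) holds.*

Comparing exponents, the whole range (1.3) remains valid for this class exactly when $2r-1\le\beta(1-\beta)$. For $r=\frac12$ and $\beta<1$, it can be enlarged from one machine to a power of $N$. For $r=1$ and $\beta=\frac12$, it must shrink from $N^{2/5}$ to $N^{1/5}$. For $\beta=1$, the order (2.6) is that of a single local machine, so averaging gains nothing in the worst case.

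The lower bounds concern guarantees that are uniform over kernels and penalties, as those of [9] are. The examples depend on the sample sizes and the parameters. In particular, the weight $w$ is adapted to $\lambda_2$, which is possible because (2.1) restricts $\Omega$ only along $f_\rho$. We make no lower bound claim for one fixed kernel, or for $\lambda_2$ tuned to an individual problem.

### 2.2. Related work and discussions

Optimal rates for distributed regularized least squares were obtained in [21,14]. Lin and Cevher [13] allowed any exponent of $m$ below $\frac{2r+\beta-1}{2r+\beta}$ for spectral algorithms. Yu and Ho [19] carried quadratic multi-penalty regularization over to distribution regression. These analyses use linearity in the labels to remove the noise from the bias. The recent study [15] treats a nonlinear robust gradient method whose scale parameter grows with $N$.

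The elastic net on one machine is analyzed in [6]. For nonlinear estimators, local bias is a known obstacle to averaging. See [20,16] for parametric M-estimation, [1] for isotonic regression, [18] for kernel regression with general losses, and [12] for the lasso, where estimators are debiased before averaging. We know of no earlier matching bounds for (1.1)–(1.2) with nonsmooth penalties.

Several tools are borrowed. The cancellation of odd functions under symmetric errors is classical [11]. Lemma 4.1 uses the second order decomposition of [14]. Proposition 4.4 adapts the martingale embedding method of Eldan, Mikulincer and Zhai [7], applying their two estimates separately in each eigendirection. Other dimension-free Wasserstein bounds appear in [8].

## 3. Applications to symmetric noise and unlabeled data

We call the noise *symmetric* if $y-f_\rho(x)$ and $f_\rho(x)-y$ have the same conditional law given $x$.

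**Theorem 3.1.** *In addition to the hypotheses of Theorem 2.1, suppose that either*

*(i) the noise is symmetric and $\nu=n$, or*

*(ii) $\Omega(f)=\|Jf\|_K^2$ for a bounded linear operator $J$.*

*Then*
$$E\|\bar f-f_\rho\|_\rho^2\lesssim\Big(1+\frac{\log n}{n\lambda_1}\Big)\lambda_1^{2r}.$$
*In particular, $\lambda_1=N^{-1/(2r+\beta)}$ gives the optimal rate whenever $m\le N^{\frac{2r+\beta-1}{2r+\beta}}/\log N$.*

Case (ii) is close to the known theory of linear estimators and is included for comparison. Case (i) shows that under symmetric noise every penalty in Assumption 4 allows this many machines, without debiasing. Zero padding can destroy the symmetry.

**Theorem 3.2.** *If $n\ge n_\beta$ and $\nu\ge2n$, the distribution in Theorem 2.2 can be chosen with symmetric noise. Hence (2.6) still holds when the supremum is restricted to symmetric noise.*

Take $r=1$, $\beta=\frac12$ and symmetric noise. Without unlabeled data, $N^{3/5}/\log N$ machines attain the optimal rate uniformly over the class. With one or more padded inputs per label, only $O(N^{1/5})$ machines do. For manifold regularization, the same padding with enough unlabeled data allows $N^{4/5}$ machines by [9, Theorem 3.1].

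## 4. Shrinkage estimates and error decomposition

Write $\lambda=\lambda_1$, $p=n/\nu$ and $\hat f=\hat f_1$. We generate the data of one machine by drawing $(x_i,y_i)_{i=1}^\nu$ from $\rho$ and revealing the labels in an independent, uniformly random $n$-subset $\mathcal I$. Let $E_{\mathbf x}$ denote expectation given $\mathbf x=(x_i)_{i=1}^\nu$. The penalty is determined by $\mathbf x$. Set
$$L_{\mathbf x}=\frac1\nu\sum_{i=1}^\nu K_{x_i}\otimes K_{x_i},\quad A=L_{\mathbf x}+\lambda I,\quad b=\frac1n\sum_{i\in\mathcal I}y_iK_{x_i},\quad\xi=b-L_{\mathbf x}f_\rho.$$
Let $\langle f,h\rangle_A=\langle f,Ah\rangle_K$, and define
$$P(z)=\arg\min_f\{\|f-z\|_A^2+\lambda_2\Omega(f)\},\qquad\Gamma(z)=z-P(z).$$
Completing the square in (1.1) gives
$$\hat f=P(g)=g-\Gamma(g),\qquad g=A^{-1}b=f_\rho+A^{-1}(\xi-\lambda f_\rho).\tag{4.1}$$
As for any proximal map [2, Chapter 12], both $P$ and the shrinkage $\Gamma$ are 1-Lipschitz in $\|\cdot\|_A$, and
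$$\lambda_2\Omega(f)\ge\lambda_2\Omega(P(z))+2\langle\Gamma(z),f-P(z)\rangle_A\qquad\text{for all }f,z.\tag{4.2}$$
Both maps are odd because $\Omega$ is even.

### 4.1. Operator and shrinkage estimates

Let $\mathcal N_{\mathbf x}(t)=\operatorname{Tr}(L_{\mathbf x}(L_{\mathbf x}+tI)^{-1})$. This trace is concave in $L_{\mathbf x}$, so
$$E\mathcal N_{\mathbf x}(t)\le\mathcal N(t)\le C_0t^{-\beta}.\tag{4.3}$$
Put $\alpha=\lambda\|A^{-1/2}f_\rho\|_K$, and note that $\alpha^2\le R^2\lambda$.

**Lemma 4.1.** *If $\nu\lambda\ge1$, then $E\alpha^2\le2R^2\lambda^{2r}$. Moreover, $\|Eh\|_\rho^2\le2E\|h\|_A^2$ for every square integrable random element $h$ of $\mathcal H_K$.*

**Proof.** With $T=L_K+\lambda I$ and $D=L_K-L_{\mathbf x}$,
$$A^{-1}=T^{-1}+T^{-1}DT^{-1}+T^{-1}DA^{-1}DT^{-1}.$$
Since $ED=0$, $ED^2\preceq L_K/\nu$ and $A^{-1}\preceq\lambda^{-1}I$, we obtain $EA^{-1}\preceq2T^{-1}$. The first claim follows from $\|L_K^{2r-1}T^{-1}\|\le\lambda^{2r-2}$. For the second, every unit vector $u$ satisfies
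$$\langle u,L_K^{1/2}Eh\rangle_K^2\le E\|A^{-1/2}L_K^{1/2}u\|_K^2\;E\|h\|_A^2\le2E\|h\|_A^2.\qquad\square$$

**Lemma 4.2.** *Let $\mathcal J$ be a uniformly random $k$-subset of $\{1,\dots,\nu\}$, independent of $(x_i,y_i)_{i=1}^\nu$. Then $\Delta_{\mathcal J}=\sum_{i\in\mathcal J}y_iK_{x_i}-kL_{\mathbf x}f_\rho$ satisfies*
$$E_{\mathbf x}\Delta_{\mathcal J}=0,\qquad E_{\mathbf x}[\Delta_{\mathcal J}\otimes\Delta_{\mathcal J}]\preceq2M^2kL_{\mathbf x}.$$
*In particular, $E_{\mathbf x}\xi=0$ and $E_{\mathbf x}[\xi\otimes\xi]\preceq2M^2L_{\mathbf x}/n$.*

**Proof.** The mean is immediate, and we may assume $k\ge1$. Put $q=k/\nu$. Distinct membership indicators have covariance $-\kappa$, where $\kappa=q(1-q)/(\nu-1)\le q^2$. For $u\in\mathcal H_K$ and $a_i=f_\rho(x_i)u(x_i)$,
$$E_{\mathbf x}\langle\Delta_{\mathcal J},u\rangle_K^2=q\sum_iE_{\mathbf x}[y_i^2]u(x_i)^2-(q^2-\kappa)\sum_ia_i^2-\kappa\Big(\sum_ia_i\Big)^2.$$
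This is at most $2M^2k\langle u,L_{\mathbf x}u\rangle_K$. $\square$

The next proposition says that the shrinkage changes little when the signal is removed, however large the noise is.

**Proposition 4.3.** *For all $z\in\mathcal H_K$ and $t\in\mathbb R$,*
$$\|\Gamma(z+tf_\rho)-\Gamma(z)\|_A\le(1+|t|)\sqrt{2c_\Omega\lambda_2}.$$

**Proof.** Let $f=sf_\rho$ with $|s|\le1$. For each $h$, the function $s\mapsto\Omega(h+sf_\rho)+\Omega(h-sf_\rho)$ is even and convex. Hence (2.1) gives $\Omega(h+f)+\Omega(h-f)\le2\Omega(h)+2c_\Omega$.

Put $h_\pm=P(z\pm f)$, $h=\frac12(h_++h_-)$ and $v=\frac12(\Gamma(z+f)-\Gamma(z-f))$. Then $h\pm f=h_\pm\pm v$ and $\Omega(h)<\infty$. Applying (4.2) at $z\pm f$ and adding,
$$\lambda_2[\Omega(h+f)+\Omega(h-f)]\ge\lambda_2[\Omega(h_+)+\Omega(h_-)]+4\|v\|_A^2\ge2\lambda_2\Omega(h)+4\|v\|_A^2.$$
Thus $\|\Gamma(z+f)-\Gamma(z-f)\|_A^2\le2c_\Omega\lambda_2$ for every $z$. A shift by $tf_\rho$ consists of at most $1+|t|$ such steps. $\square$

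Now let $t$ be a random scalar and $z$ a random vector, both conditionally integrable, such that $z$ and $-z$ have the same law given $\mathbf x$. Oddness gives $E_{\mathbf x}\Gamma(z)=0$, and therefore
$$\|E_{\mathbf x}\Gamma(g)\|_A\le E_{\mathbf x}\Big[(1+|t|)\sqrt{2c_\Omega\lambda_2}+\|g-tf_\rho-z\|_A\Big].\tag{4.4}$$
No independence between $g$, $t$ and $z$ is required. We construct $z$ by Gaussian approximation.

**Proposition 4.4.** *Given $\mathbf x$, let $\zeta_1,\dots,\zeta_\nu$ be independent and centered, with $E_{\mathbf x}|\zeta_i|^\ell\le p\,\ell!(2M)^\ell$ for all integers $\ell\ge2$. Then $S=\sum_i\zeta_iK_{x_i}$ can be coupled, for each $\mathbf x$, with a centered Gaussian vector $Z$ so that*
$$E_{\mathbf x}\|S-Z\|_K^2\le G(\mathbf x),$$
*where $G$ is measurable and $EG\lesssim n^\beta$.*

**Proof.** For $\beta=1$ take $Z=0$ and $G=8M^2n$. Let $\beta<1$ and $q=\lceil2/\beta\rceil$, and fix $\mathbf x$.

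By Skorokhod's embedding [10, Appendix I], a centered variable $\zeta$ can be represented as $B(T)$, for a Brownian motion $B$ and a possibly randomized stopping time $T$ with $ET=E\zeta^2$ and $ET^q\le C_qE|\zeta|^{2q}$. Use independent representations $\zeta_i=B_i(T_i)$. Markov's inequality gives
$$\operatorname{Prob}_{\mathbf x}(T_i\ge s)\le c_1p\,\omega(s),\qquad\omega(s)=\min\{s^{-1},s^{-q}\},\tag{4.5}$$
where $c_1$ depends only on $M$ and $q$.

Embed the span of the $K_{x_i}$ isometrically in $\mathbb R^\nu$. Let $V_s$ be the square matrix with columns $\mathbf 1_{\{s\le T_i\}}K_{x_i}$, and put $C_s=V_sV_s^T$ and $\bar C_s=E_{\mathbf x}C_s$. For each of the finitely many values of $V_s$, fix a polar decomposition $V_s=C_s^{1/2}U_s$ with $U_s$ orthogonal. By Lévy's characterization, $\tilde B=\int U_s\,dB_s$ is a Brownian motion, and $S=\int_0^\infty C_s^{1/2}d\tilde B_s$.

Define $Z=\int_0^\infty\bar C_s^{1/2}d\tilde B_s$. Its integrand is deterministic and square integrable, so $Z$ is a centered Gaussian vector in the same span. By Itô's isometry,
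$$E_{\mathbf x}\|S-Z\|_K^2=\int_0^\infty E_{\mathbf x}\|C_s^{1/2}-\bar C_s^{1/2}\|_{HS}^2\,ds.$$

Let $e$ be a unit eigenvector of $\bar C_s$ with eigenvalue $\tau$. Independence and $K(x,x)\le1$ give
$$E_{\mathbf x}\|(C_s-\tau I)e\|^2\le\sum_i\operatorname{Prob}_{\mathbf x}(T_i\ge s)\langle K_{x_i},e\rangle^2=\tau.$$
For $a\ge0$ we have $(\sqrt a-\sqrt\tau)^2\le a+\tau$, and also $(\sqrt a-\sqrt\tau)^2\le(a-\tau)^2/\tau$ if $\tau>0$. The spectral theorem for $C_s$ therefore yields
$$E_{\mathbf x}\|(C_s^{1/2}-\bar C_s^{1/2})e\|^2\le\min\{2\tau,1\}\le\frac{3\tau}{1+\tau}.$$
Sum over an eigenbasis. By (4.5), $\bar C_s\preceq c_1n\omega(s)L_{\mathbf x}$, so we may take
$$G(\mathbf x)=3\int_0^\infty\mathcal N_{\mathbf x}\Big(\frac1{c_1n\omega(s)}\Big)ds.$$
By (4.3), $EG\lesssim n^\beta\int_0^\infty\omega(s)^\beta ds$. The integral converges because $\beta<1<q\beta$. $\square$

### 4.2. Error decomposition

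We use the following bound from [17, Lemma 3.6]. There is an absolute constant $c_*$ such that, for $\nu\ge4$, $0<\delta<1$ and $t\ge c_*\nu^{-1}\log(\nu/\delta)$,
$$L_K+tI\preceq2(L_{\mathbf x}+tI)\quad\text{with probability at least }1-\delta.\tag{4.6}$$
It is stated there for $t\le\|L_K\|$ and is trivial for larger $t$.

**Proposition 4.5.** *Under the hypotheses of Theorem 2.1, with $\Lambda=1+\frac{\log n}{n\lambda}$,*
$$E\|\bar f-f_\rho\|_\rho^2\lesssim\lambda^{2r}+E\|E_{\mathbf x}\Gamma(g)\|_A^2+\frac\Lambda m\Big(\lambda^{2r}+\frac{\lambda^{-\beta}}n\Big).\tag{4.7}$$

**Proof.** The local estimators are independent and identically distributed, so
$$E\|\bar f-f_\rho\|_\rho^2\le\|E\hat f-f_\rho\|_\rho^2+\frac1mE\|\hat f-f_\rho\|_\rho^2.$$
By (4.1), $E_{\mathbf x}\hat f-f_\rho=-\lambda A^{-1}f_\rho-E_{\mathbf x}\Gamma(g)$. Lemma 4.1 then bounds the squared bias by a constant times the first two terms of (4.7).

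Next, $\hat f-f_\rho=P(g)-P(f_\rho)-\Gamma(f_\rho)$. Since $\Gamma(0)=0$, Proposition 4.3 and Lemma 4.2 give
$$V:=E_{\mathbf x}\|\hat f-f_\rho\|_A^2\lesssim\frac{\mathcal N_{\mathbf x}(\lambda)}n+\alpha^2+\lambda_2.$$
Hence $EV\lesssim\lambda^{2r}+\lambda^{-\beta}/n$. Also $V\lesssim1$, because $\mathcal N_{\mathbf x}(\lambda)\le1/\lambda\le n$.

Apply (4.6) with $\delta=\nu^{-3}$ and $t=\max\{\lambda,4c_*n^{-1}\log n\}$. On that event, which depends only on $\mathbf x$, every $f$ satisfies $\|f\|_\rho^2\le(2t/\lambda)\|f\|_A^2\lesssim\Lambda\|f\|_A^2$. On its complement, use $\|f\|_\rho^2\le\|f\|_A^2/\lambda$. Thus
$$E\|\hat f-f_\rho\|_\rho^2\lesssim\Lambda\,EV+\nu^{-3}\lambda^{-1},$$
and the last term is at most $\lambda^2\le\lambda^{2r}$. $\square$

## 5. Proof of main results

### 5.1. Proof of the upper bounds

**Proof of Theorem 3.1.** By (2.3), $\lambda^{-\beta}/N\le\lambda^{2r}$. So the last term of (4.7) is at most $2\Lambda\lambda^{2r}$.

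In case (i), $\xi=\frac1n\sum_i(y_i-f_\rho(x_i))K_{x_i}$ is symmetric given $\mathbf x$, and we use (4.4) with $t=1$ and $z=A^{-1}\xi$. In case (ii), $\Gamma$ is linear, so $E_{\mathbf x}\Gamma(g)=\Gamma(f_\rho-\lambda A^{-1}f_\rho)$, and we use Proposition 4.3 with $z=0$. In both cases
$$\|E_{\mathbf x}\Gamma(g)\|_A\le2\sqrt{2c_\Omega\lambda_2}+\alpha.$$
Lemma 4.1 and Proposition 4.5 give the bound. The stated restriction on $m$ is equivalent to $n\lambda\ge\log N$, which implies $\Lambda\le2$. $\square$

**Proof of Theorem 2.1.** Consider first the last term of (4.7). If $n\lambda\ge\log n$, it is at most $4\lambda^{2r}$. Otherwise, (2.3) gives $N\lambda\ge N^{\beta/2}$, so $m\ge N^{\beta/2}/\log n\gtrsim\log^2n$. Since $\Lambda\le2\log n$,
$$\frac\Lambda m\lesssim\frac1{\log n}\le(n\lambda)^{\beta-1}\le1.$$
In either case this term is $\lesssim\lambda^{2r}+n^{\beta-2}/\lambda$.

It remains to bound the mean shrinkage. Take a uniformly random permutation of $\{1,\dots,\nu\}$ and $n'\sim\mathrm{Bin}(\nu,p)$, independent of each other and of $(x_i,y_i)_{i=1}^\nu$. Let $\mathcal I$ and $\mathcal I'$ consist of the first $n$ and the first $n'$ entries of the permutation. The indicators $\mathbf 1_{\{i\in\mathcal I'\}}$ are independent Bernoulli variables with mean $p$. Therefore
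$$\zeta_i=\mathbf 1_{\{i\in\mathcal I'\}}y_i-pf_\rho(x_i)$$
satisfy the hypotheses of Proposition 4.4. For fixed $\mathbf x$, extend the probability space to carry the Gaussian vector $Z$ coupled with $S=\sum_i\zeta_iK_{x_i}$.

Put $\mathcal J=\mathcal I\triangle\mathcal I'$ and $t=2-n'/n$. Then
$$b=tL_{\mathbf x}f_\rho+\frac{S\pm\Delta_{\mathcal J}}n,$$
where the sign is that of $n-n'$. With $z=A^{-1}Z/n$, it follows that
$$\|g-tf_\rho-z\|_A\le|t|\alpha+\frac{\|S-Z\|_K}{n\sqrt\lambda}+\frac{\|A^{-1/2}\Delta_{\mathcal J}\|_K}n.$$
We have $E_{\mathbf x}t^2\le2$ and $E|n-n'|\le\sqrt n$. Given $n'$, the set $\mathcal J$ is uniform of size $|n-n'|$. Hence (4.3), (4.4), Lemmas 4.1 and 4.2 and Proposition 4.4 give
$$E\|E_{\mathbf x}\Gamma(g)\|_A^2\lesssim\lambda^{2r}+\frac{n^{\beta-2}}\lambda+\frac{\lambda^{-\beta}}{n^{3/2}}.$$
Finally, since $(4-\beta^2)/3<3/2$,
$$\frac{\lambda^{-\beta}}{n^{3/2}}\le\Big(\frac{n^{\beta-2}}\lambda\Big)^{\frac{2+\beta}3}(\lambda^2)^{\frac{1-\beta}3}\le\frac{n^{\beta-2}}\lambda+\lambda^{2r}.$$
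Inserting these estimates in (4.7) proves (2.4). $\square$

### 5.2. Proof of the lower bounds

The main example has many rare inputs, each labeled too seldom for its noise to become Gaussian. The $\ell^1$ penalty turns their asymmetry into a bias, and the choice of orthonormal system collects these biases at one frequent input.

**Proposition 5.1.** *There are absolute constants $c,\lambda_0\in(0,1)$ and an integer $n_\beta\ge4$ such that the following holds for $\nu\ge n\ge n_\beta$, $0<\lambda\le\lambda_0$ and $\lambda_2>0$. Some problem of the kind described in Theorem 2.2 satisfies*
$$\|E\hat f-f_\rho\|_\rho^2\ge c\min\Big\{1,\frac{\lambda^{-\beta}}n,\frac{n^{\beta-2}}\lambda\Big\}.$$
*If $\nu\ge2n$, its noise can be chosen symmetric.*

**Proof.** In this proof $C$ denotes absolute constants.

**Step 1: the problem.** Set
$$\sigma=\min\{\lambda,n^{-1}\},\qquad d=\lfloor\min\{n,\sigma^{-\beta}\}\rfloor\ge\lfloor n^\beta\rfloor,\qquad\varepsilon=\tfrac1{100}.$$
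Let $\eta\in(0,\frac12]$ be a small absolute constant, chosen in Step 4. Take $\mu=1$ if $\nu\ge2n$ and $\mu=0$ otherwise, so that $\mu p\le\frac12$.

Let $\mathcal X=\{0,1,\dots,d,*\}$. Identify $\mathcal H_K$ with $\mathbb R^{d+2}$, with orthonormal basis $e_0,\dots,e_d,e_*$. Subscripts on a vector denote its coordinates. The kernel $K(x,x')=\langle K_x,K_{x'}\rangle$ and the distribution are as follows.

| $x$ | $K_x$ | $\rho_X(x)$ | $6y$ given $x$ |
|---|---|---|---|
| $0$ | $\eta\sqrt\lambda\,e_0$ | $1/4$ | $0$ |
| $k=1,\dots,d$ | $\frac12e_*+\eta\sqrt{n\sigma}\,e_k$ | $\varepsilon/n$ | $3$ with probability $\frac{1+\mu}4$, otherwise $-1$ |
| $*$ | $\frac12e_*$ | $\frac34-\frac{d\varepsilon}n$ | $\mu$ |

Then $K(x,x)\le1$, $|y|\le1$ and $f_\rho=\frac\mu3e_*$. The noise is symmetric when $\mu=1$.

We have $f_\rho=L_Kh$ for $h=\frac{2\mu}{3\rho_X(*)}\mathbf 1_{\{*\}}$, and $\|h\|_\rho\le1$. As $\|L_K\|\le1$, Assumption 1 holds. The compression of $L_K$ to the span of $e_1,\dots,e_d$ is $\varepsilon\eta^2\sigma I$. By interlacing, at most two eigenvalues exceed $\sigma$, so
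$$\mathcal N(t)\le\frac2{1+t}+\frac{d\sigma}{\sigma+t}\le(2+d\sigma^\beta)t^{-\beta}\le3t^{-\beta}.$$

Put
$$\bar e=\frac1{\sqrt d}\sum_{k=1}^de_k,\qquad\psi_k=e_k-\frac{e_0+\bar e}{\sqrt d}\quad(1\le k\le d),\qquad s=\frac\eta6\sqrt{\frac\sigma n}.$$
The $\psi_k$ are orthonormal and orthogonal to $e_*$. Define the penalty by
$$\lambda_2\Omega(f)=4s\sum_{k=1}^d|\langle f,\psi_k\rangle_K|.$$
It has the form (2.2) and $\Omega(f_\rho)=0$, so Assumption 4 holds.

**Step 2: asymmetry of one coordinate.** For $1\le k\le d$, let $n_k$ count the labeled inputs equal to $k$, and let $\nu_k$ count all inputs equal to $k$. Then $\xi_0=0$ and $\xi_k=sW_k$, where
$$W_k=\sum_{i\in\mathcal I:\,x_i=k}6y_i-\mu p\nu_k,\qquad EW_k=0.$$
Let $\chi(a)=\max\{-2,\min\{a,2\}\}$. We claim that
$$E\chi(W_k)\le-\varepsilon/12.\tag{5.1}$$

The variable $U=\mu p(\nu_k-n_k)$ is independent of the labeled sample. The first two binomial factorial moments give $EU\le\varepsilon$ and $E[U(U-\mu p)]\le\varepsilon^2$.

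With probability at least $\varepsilon(1-\varepsilon)/4$, exactly one labeled input equals $k$ and it has $6y=3$. On this event $W_k-2\ge\frac12-U$. Therefore
$$E(W_k-2)_+\ge\frac{\varepsilon(1-\varepsilon)}4\Big(\frac12-\varepsilon\Big)\ge0.12\,\varepsilon.$$
In the other direction, $-W_k\le\frac32n_k+U$, so
$$(-W_k-2)_+\le\tfrac32(n_k-1)_++(U-\tfrac12)_+\le\tfrac34n_k(n_k-1)+2U(U-\mu p).$$
The right side has mean at most $3\varepsilon^2=0.03\,\varepsilon$. Since $\chi(a)=a-(a-2)_++(-a-2)_+$, (5.1) follows.

Let $\bar W=d^{-1}\sum_kW_k$. Lemma 4.2 with $M=1$ gives
$$s^2d\,E\bar W^2=E\langle\xi,\bar e\rangle_K^2\le2\varepsilon\eta^2\sigma/n\le s^2.$$
Hence $E|\bar W|\le d^{-1/2}$.

**Step 3: an explicit approximation.** Define
$$v=s\sum_{k=1}^d\chi(W_k-\bar W)\psi_k,\qquad u=\frac1\lambda\Big(s\sum_{k=1}^dW_ke_k-v\Big),\qquad H=\frac{s\sqrt d}\lambda.$$
Then
$$\langle u,\psi_k\rangle_K=\frac s\lambda\big[W_k-\bar W-\chi(W_k-\bar W)\big].$$
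When this number is nonzero, its sign is $\frac12\chi(W_k-\bar W)$. Thus $2v$ is a subgradient of $\lambda_2\Omega$ at every point $u+ae_*$, $a\in\mathbb R$.

The coordinates of $u$ satisfy
$$u_*=0,\qquad u_0=\frac Hd\sum_{k=1}^d\chi(W_k-\bar W),\qquad|u_k|\le\frac s\lambda(|W_k|+4)\quad(1\le k\le d).$$
By Step 2 and the Lipschitz property of $\chi$,
$$Eu_0\le H\big(-\varepsilon/12+d^{-1/2}\big).\tag{5.2}$$

Let $F$ be the fraction of the $\nu$ inputs different from $0$. Then
$$Ae_*=(\lambda+F/4)e_*+z,\qquad z=3s\sum_{k=1}^dp\nu_ke_k.$$
Set
$$\tau=\frac{\xi_*-\mu\lambda/3}{\lambda+F/4},\qquad f^\circ=f_\rho+u+\tau e_*,\qquad b^\circ=Af^\circ+v.$$
The subgradient relation says that $f^\circ=P(A^{-1}b^\circ)$. Moreover,
$$b-b^\circ=\xi_*e_*-\lambda f_\rho-\tau Ae_*-L_{\mathbf x}u=-\tau z-L_{\mathbf x}u.$$
Since $P$ is 1-Lipschitz in $\|\cdot\|_A$, we conclude that
$$\|\hat f-f^\circ\|_K\le\frac{|\tau|\,\|z\|_K}\lambda+\Big(\frac{\langle u,L_{\mathbf x}u\rangle_K}\lambda\Big)^{1/2}.\tag{5.3}$$

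**Step 4: the approximation error.** A binomial variable with mean $a$ has third moment at most $a+3a^2+a^3$. So the third moments of $n_k$ and $p\nu_k$ are at most $1$. Together with $|W_k|\le3n_k+p\nu_k$ and $\sigma\le\lambda$, this gives $E\|z\|_K^2\le Cs^2d$ and
$$\frac{E\langle u,L_{\mathbf x}u\rangle_K}\lambda\le\eta^2E\Big[u_0^2+\sum_{k=1}^dp\nu_ku_k^2\Big]\le C\eta^2H^2.$$

If $F=0$, then $z=0$. If $F>0$, Lemma 4.2 gives $E_{\mathbf x}\xi_*^2\le F/(2n)$, and hence $E_{\mathbf x}\tau^2\le C(n^{-1}+\lambda)/F$. Since $\nu F\sim\mathrm{Bin}(\nu,\frac34)$,
$$E\big[F^{-1}\mathbf 1_{\{F>0\}}\big]\le2\nu E(1+\nu F)^{-1}\le\tfrac83.$$
Applying the Cauchy–Schwarz inequality in (5.3),
$$E\|\hat f-f^\circ\|_K\le C\big(n^{-1/2}+\lambda^{1/2}+\eta\big)H.\tag{5.4}$$

We have $f_0^\circ=u_0$. Choose $\eta$ and $\lambda_0$ small and $n_\beta$ large, recalling that $d\ge\lfloor n^\beta\rfloor$. Then (5.2) and (5.4) give $E\langle\hat f,e_0\rangle_K\le-\varepsilon H/24$. The input $0$ alone therefore contributes
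$$\|E\hat f-f_\rho\|_\rho^2\ge\frac{\eta^2\lambda}4\Big(\frac{\varepsilon H}{24}\Big)^2=c'\frac{d\sigma}{n\lambda},$$
with an absolute constant $c'>0$. The quotient $d\sigma/(n\lambda)$ is at least $\frac12n^{\beta-2}/\lambda$ if $n\lambda\ge1$, and at least $\frac12\min\{1,\lambda^{-\beta}/n\}$ otherwise. $\square$

**Proof of Theorem 2.2.** It suffices to obtain each of the three terms in (2.5), truncated at $1$, from a separate example.

*First term.* Let $\mathcal X$ be one point, $K=a:=\min\{\lambda,1\}$, $y=a^r$ and $w=0$. The assumptions hold and $\bar f=ay/(a+\lambda)\le y/2$. The squared error is at least $a^{2r}/4$. This also proves all of (2.5) when $\lambda>\lambda_0$, so assume $\lambda\le\lambda_0$.

*Third term.* This follows from Proposition 5.1, since $E\|\bar f-f_\rho\|_\rho^2\ge\|E\hat f-f_\rho\|_\rho^2$.

*Second term.* If $n\lambda<1$, the third term dominates it. Otherwise let $\rho_X$ be uniform on $d=\lfloor\lambda^{-\beta}\rfloor\le n$ points. Take $K(k,l)=\lambda d\,\delta_{kl}$ and $w=0$, and let $y$ be a uniform random sign independent of $x$. Then $f_\rho=0$ and $\mathcal N(t)=d\lambda/(\lambda+t)\le t^{-\beta}$. With $\nu_k$ as before,
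$$\hat f(k)=\frac{d\sum_{i\in\mathcal I:\,x_i=k}y_i}{n(1+d\nu_k/\nu)}.$$
Let $Q$ be the multiplicity, among all $\nu$ inputs, of a given labeled input. Since $EQ\le1+\nu/d$, Jensen's inequality gives
$$E\|\bar f\|_\rho^2=\frac dN\,E(1+dQ/\nu)^{-2}\ge\frac d{9N}\ge\frac{\lambda^{-\beta}}{18N}.\qquad\square$$

### 5.3. Proof of the sharp rates

**Proof of Theorem 2.3.** Put
$$\lambda_*=\max\big\{N^{-\frac1{2r+\beta}},\ n^{-\frac{2-\beta}{2r+1}}\big\}\in[n^{-1},1].$$
The right side of (2.6) has order $\lambda_*^{2r}$. Theorem 2.1 with $\lambda_1=\lambda_*$ and $\lambda_2=\lambda_*^{2r}$ gives the upper bound.

For the lower bound, the sum of the second and third terms in (2.5) decreases in $\lambda_1$ and is at least $\lambda_*^{2r}$ at $\lambda_1=\lambda_*$. For $\lambda_1\ge\lambda_*$, the first term is at least $\lambda_*^{2r}$. Thus $\mathcal R(\lambda_1,\lambda_2)\ge c\lambda_*^{2r}$ for all $\lambda_1,\lambda_2>0$.

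Finally, $\lambda_*=O(N^{-1/(2r+\beta)})$ exactly when $n\gtrsim N^{\frac{2r+1}{(2-\beta)(2r+\beta)}}$. This is (1.4), because
$$(2-\beta)(2r+\beta)-(2r+1)=(1-\beta)(2r+\beta-1).\qquad\square$$

**Proof of Theorem 3.2.** When $\nu\ge2n$, all three examples in the proof of Theorem 2.2 have symmetric noise. The proof of Theorem 2.3 then applies to the restricted supremum. $\square$
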